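# The Exact Range of the Linear Expansion of Tyler's M-Functional of Scatter in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a distribution on $\mathbf R^p\setminus\{0\}$ at which Tyler's M-functional $\Sigma(\cdot)$ equals the identity, and suppose that the linearized estimating equation has an inverse of norm at most $b$. Dümbgen (1997) expanded $\Sigma(Q)$ linearly, uniformly in $p$, for all $Q$ whose directional fourth moments are close to those of $P$. We show that the largest radius within which $\Sigma(Q)$ always exists and admits such an expansion is $1-(1-3/(4b))^{1/2}$. On any fixed fraction of this radius the best constant in the remainder bound has order $b^2$. If the inverse is controlled only by a spectral gap, uniformity in $p$ is lost at a rate which we determine. When the residual of the estimating equation is at most $\rho<1/2$ times the gap, the largest possible condition number of $\Sigma(Q)$ is $p^{\alpha(\rho)}$, up to factors depending only on $\rho$, with an explicit exponent $\alpha(\rho)$. These results also weaken the hypotheses of known theorems on frame scaling.

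*Keywords and phrases:* condition number, frame scaling, linear expansion, lower bound, M-functional, spectral gap

## 1 Introduction

The analysis of an M-estimator in growing dimension usually rests on a perturbation inequality whose constants do not involve the dimension. Such an inequality is useful only within its radius of validity. In this paper we find that radius for Tyler's (1987) M-functional of scatter.

Dümbgen (1997, Theorem 3.2) proved that for every $b<\infty$ there are constants $\epsilon>0$ and $\kappa<\infty$, independent of the dimension $p$, with the following property. If

$$(1.1)\qquad \Sigma(P)=I,\qquad \|D^{-1}(P,\cdot)\|\le b,\qquad \|F(Q-P,\cdot)\|\le\epsilon,$$

then $\Sigma(Q)$ exists and

$$(1.2)\qquad \big\|\Sigma(Q)-I+D^{-1}(P,G(Q-P))\big\|\le\kappa\,\|F(Q-P,\cdot)\|\,\|G(Q-P)\|.$$

Here $G$ and $F$ collect the second and fourth moments of the direction of an observation, and $D$ is the derivative of the estimating equation. Definitions are given in Section 2. Tracking the constants in his fixed point argument gives $\epsilon$ of order $b^{-2}$ and $\kappa$ of order $b^3$.

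Much has since been learned about Tyler's estimator for elliptical samples; see Zhang, Cheng and Singer (2016), Franks and Moitra (2020) and Lau and Ramachandran (2025). The last two papers rely on perturbation theorems for frame scaling, and a square occurs in these theorems as well. For a frame with imbalance $\epsilon$ and expansion $\lambda$, Kwok, Lau and Ramachandran (2021) require $\lambda^2\ge C\epsilon\log p$. Lau and Ramachandran (2025) require $\lambda^2\ge C\epsilon$ for a stronger notion of expansion. Ramachandran's (2021) thesis, which we cite from memory, relaxes the first condition to $\lambda\ge C\epsilon\log p$.

Section 3 shows that the supremum of all admissible radii in (1.1) is

$$(1.3)\qquad \epsilon_*(b):=1-\Big(1-\frac{3}{4b}\Big)^{1/2}\qquad(b>1),$$

and that $\kappa$ has exact order $b^2$ on any fixed fraction of this radius. The extremal examples degenerate along a subspace of dimension $3p/4$. To reach them from the other side we use no Taylor expansion. Instead we show that both $\Sigma(Q)$ and its inverse satisfy linear matrix inequalities, and we prove a maximum principle for such inequalities.

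Section 4 asks what happens if $D^{-1}$ is bounded only with respect to the Euclidean norm. The condition number $\gamma(\Sigma(Q))$, i.e. the ratio of the extreme eigenvalues, may then grow as a power of $p$, and we identify the exponent. In Section 5 the three conditions on frames mentioned above are replaced with $\lambda\ge C\epsilon$. Section 6 contains the proofs.

## 2 Notation and two measures of conditioning

Let $p\ge2$. We write $\mathbf M$ for the symmetric $p\times p$ matrices, ordered by positive semidefiniteness, and $\mathbf M(0)$ for those with trace zero. For $B\in\mathbf M$, $\lambda_1(B)$ is the largest eigenvalue, $\|B\|$ the spectral norm, $\|B\|_{\rm E}$ the Euclidean norm, and $\|B\|_1=\operatorname{trace}|B|$. Unless stated otherwise, norms of linear operators refer to the spectral norm. Further,

$$\tau(B):=\operatorname{trace}(B)/p,\qquad \operatorname{var}(B):=\tau(B^2)-\tau(B)^2,\qquad A\circ B:=(AB+BA)/2.$$

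Only directions matter for Tyler's functional, so all distributions are regarded as distributions on the unit sphere. Define

$$G(Q):=p\int uu'\,Q(du),\qquad F(Q,B):=p\int (u'Bu)\,uu'\,Q(du),$$

$$D(Q,B):=F(Q,B)-G(Q)\circ B.$$

We say that $\Sigma(Q)$ *exists* if the equation $G(M^{-1/2}Q)=I$, that is,

$$(2.1)\qquad M=p\int\frac{uu'}{u'M^{-1}u}\,Q(du),$$

has exactly one positive definite solution with $\tau(M)=1$. This solution is $\Sigma(Q)$. Existence is equivalent to

$$(2.2)\qquad Q(\mathbf V)<\dim(\mathbf V)/p\quad\text{for all subspaces }\mathbf V\text{ with }1\le\dim(\mathbf V)<p;$$

see Tyler (1987), Kent and Tyler (1988) and Dümbgen (1997, Theorem 2.1). Dümbgen assigns the value $0$ when $\Sigma(Q)$ does not exist. We count existence as part of assertion (1.2). His proof establishes it, and without it (1.2) says nothing about condition numbers.

The operator $L_Q:=-D(Q,\cdot)$ is self-adjoint for the trace inner product. It satisfies $L_QI=0$ and

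$$(2.3)\qquad \tau(BL_QB)=\int\big(u'B^2u-(u'Bu)^2\big)\,Q(du)\ \ge\ \operatorname{gap}(Q)\operatorname{var}(B),$$

where $\operatorname{gap}(Q)\ge0$ denotes its smallest eigenvalue on $\mathbf M(0)$. Let $b(Q):=\|D^{-1}(Q,\cdot)\|$, the inverse being taken on $\mathbf M(0)$. The norm of this inverse with respect to $\|\cdot\|_{\rm E}$ is $1/\operatorname{gap}(Q)$. Since $L_Q$ has trace $p(p+1)/2-p$ and $\mathbf M(0)$ has dimension $(p-1)(p+2)/2$,

$$(2.4)\qquad 1/b(Q)\le\operatorname{gap}(Q)\le p/(p+2).$$

In particular, only $b>1$ is of interest in (1.1). The two norms give two ways to measure the residual $G(Q)-I$:

$$r(Q):=b(Q)\,\|G(Q)-I\|\quad\text{and}\quad\rho(Q):=\|G(Q)-I\|/\operatorname{gap}(Q)\le r(Q).$$

Both are defined to be infinite if $\operatorname{gap}(Q)=0$.

## 3 The range of the linear expansion

**Theorem 3.1** *Let $b>1$.*

**[a]** *For $0<\theta<1$ there is a constant $C(\theta)$, depending on $\theta$ only, such that (1.1) with $\epsilon=\theta\epsilon_*(b)$ implies the following. The matrix $\Sigma(Q)$ exists,*

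$$\gamma(\Sigma(Q))\le1+C(\theta)\,b\,\|G(Q-P)\|,$$

*and (1.2) holds with $\kappa=C(\theta)b^2$.*

**[b]** *Let $\epsilon>\epsilon_*(b)$, and let $p$ be a sufficiently large multiple of four. Then there are $P,Q$ satisfying (1.1) such that $\Sigma(Q)$ does not exist. For the same $P$, the condition number $\gamma(\Sigma(Q))$ is unbounded over those $Q$ in (1.1) for which $\Sigma(Q)$ exists.*

**[c]** *If (1.1) implies (1.2) in all dimensions for some $\epsilon>0$, then $\kappa\ge b^2$.*

Note that

$$(3.1)\qquad 3/8<b\,\epsilon_*(b)<1/2.$$

The lower bound is approached as $b\to\infty$. The upper bound is approached as $b\downarrow1$, which is the relevant limit for spherically symmetric $P$, where $b(P)=1+2/p$.

The next version needs no reference distribution $P$.

**Theorem 3.2** **[a]** *If $r:=r(Q)<1/2$, then $\Sigma(Q)$ exists. With $\xi:=(1+112r)^{2/(1-2r)}-1$,*

$$\gamma(\Sigma(Q))\le1+\xi\quad\text{and}\quad\big\|\Sigma(Q)-I+D^{-1}(Q,G(Q)-I)\big\|\le\xi^2+28r\xi.$$

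**[b]** *Let $p$ be even and $0<r\le1/2$. There are distributions $Q_\eta$ with $r(Q_\eta)\to r$ as $\eta\downarrow0$ and the following properties. If $r<1/2$, then $\gamma(\Sigma(Q_\eta))\to1/(1-2r)$, and the norm of the remainder in part [a] tends to $r^2/(1-r)$. If $r=1/2$, then $\Sigma(Q_\eta)$ does not exist.*

Thus the remainder is $O(r^2)$, uniformly in $p$, when $r$ stays away from $1/2$. Neither this order nor the threshold can be improved.

**Remark 3.3** The gain is visible already for fixed $p$. Let $\widehat P_n$ be the empirical distribution of a sample of size $n$ from $P_n$, where $\Sigma(P_n)=I$ and $b_n:=b(P_n)\to\infty$. Since $\|F(\widehat P_n-P_n,\cdot)\|=O_p(n^{-1/2})$, Theorem 3.1 applies as soon as $n/b_n^2\to\infty$ and gives a remainder $O_p(b_n^2/n)$. A radius of order $b^{-2}$ would call for $n/b_n^4\to\infty$. Section 6.3 exhibits, for even $p$, distributions such that $\Sigma(\widehat P_n)$ fails to exist with probability bounded away from zero whenever $n=O(b_n^2)$.

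## 4 The impact of using the Euclidean norm

The number $\operatorname{gap}(Q)$ is an eigenvalue and thus more accessible than $b(Q)$. One might hope to replace $r(Q)$ with $\rho(Q)$ in Theorem 3.2. This is possible for the existence statement, but the bounds then depend on the dimension. For $0<\rho<1/2$ let

$$\alpha(\rho):=\sup_{0<t<1}\frac{-\log(1-\rho t)}{\log\big((1+t)/(1-t)\big)}.$$

Letting $t\downarrow0$, and using convexity of numerator and denominator, one finds

$$(4.1)\qquad \rho/2\le\alpha(\rho)\le-\log(1-\rho)/2\le\rho.$$

We also use the fourth moment from Dümbgen (1997, Theorem 5.1),

$$K(Q):=\max_{|v|=1}\ p^2\int(v'u)^4\,Q(du)\le p\,\|G(Q)\|.$$

**Theorem 4.1** *Let $0<\rho<1/2$.*

**[a]** *If $\rho(Q)\le\rho$, then $\Sigma(Q)$ exists, and*

$$\log\gamma(\Sigma(Q))\le\alpha(\rho)\log\min\{K(Q),p\}+\frac{250\rho}{1-2\rho}.$$

**[b]** *In every dimension $p\ge2$,*

$$\sup_{Q:\ \rho(Q)<\rho}\ \log\gamma(\Sigma(Q))\ \ge\ \alpha(\rho)\log p-5\rho.$$

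The largest condition number is therefore $p^{\alpha(\rho)}$, up to factors depending only on $\rho$. These factors tend to one as $\rho\to0$.

**Remark 4.2** The exponent stays bounded as $\rho\uparrow1/2$; its limit is about $0.263$. Nevertheless the supremum is infinite at $\rho=1/2$ in every even dimension, by Theorem 3.2 [b].

**Remark 4.3** Part [b] remains true if $Q$ is restricted to empirical distributions. These are weakly dense, and $\rho(\cdot)$ and $\Sigma(\cdot)$ are weakly continuous at the distributions in question (Dümbgen 1997, Corollary 3.3).

## 5 Consequences for frame scaling

Vectors $v_1,\dots,v_n\in\mathbf R^p$ with $\sum_i|v_i|^2=p$ are called $\epsilon$-balanced if

$$\Big\|\sum_iv_iv_i'-I\Big\|\le\epsilon\quad\text{and}\quad\max_i\big|(n/p)|v_i|^2-1\big|\le\epsilon.$$

If $Q$ is the empirical distribution of their directions, then applying $\Sigma(Q)^{-1/2}$ and rescaling each vector balances them exactly. Lau and Ramachandran (2025, Definitions 2.9 and 2.11) consider two expansion conditions with a parameter $0<\lambda\le1$. Each is required for all $y\in\mathbf R^n$ with $\sum_iy_i=0$:

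$$(5.1)\qquad\Big\|\sum_iy_iv_iv_i'\Big\|_{\rm E}\le(1-\lambda)(p/n)^{1/2}|y|,$$

$$(5.2)\qquad\Big\|\sum_iy_iv_iv_i'\Big\|\le(1-\lambda)\max_i|y_i|.$$

**Corollary 5.1** *There is a universal constant $C$ with the following property. Suppose that the vectors are $\epsilon$-balanced and satisfy (5.1) or (5.2) with $\lambda\ge C\epsilon$. Then $\Sigma(Q)$ exists, and*

$$\log\gamma(\Sigma(Q))\le\begin{cases}C(\epsilon/\lambda)\log p&\text{under (5.1)},\\ C\epsilon/\lambda&\text{under (5.2)}.\end{cases}$$

Since $\|\Sigma(Q)^{-1/2}-I\|\le\gamma(\Sigma(Q))^{1/2}-1$, this contains Theorems 2.10 and 2.12 of Lau and Ramachandran (2025). The first of these is the frame case of the bound of Kwok, Lau and Ramachandran (2021).

## 6 Proofs

### 6.1 Auxiliary results

Throughout let $E:=G(Q)-I$. If $\Sigma(Q)$ exists, let $M:=\Sigma(Q)$ and $N:=M^{-1}$, and let $m_1\ge\dots\ge m_p$ be the eigenvalues of $M$. When $P$ is given, $\Delta:=F(Q-P,\cdot)$. This operator is self-adjoint, so its norm with respect to $\|\cdot\|_1$ equals $\|\Delta\|$. If $G(P)=I$, then $\Delta I=E$.

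The first lemma is a version of Choi's (1974) inequality for positive maps.

**Lemma 6.1** *If $\Sigma(Q)$ exists, then $F(Q,M)\ge M$ and $F(Q,N)\ge N+2E\circ N$. Equivalently,*

$$L_QM\le E\circ M\quad\text{and}\quad L_QN\le-E\circ N.$$

**Proof of Lemma 6.1:** Let $a:=u'Nu$. The first inequality follows from (2.1) and $1/a\le u'Mu$. For the second, integrate $p\,a^{-1}(au-Nu)(au-Nu)'\ge0$ and use (2.1). The result is $F(Q,N)-2G(Q)\circ N+NMN\ge0$. $\square$

The inverse of $L_Q$ does not preserve order. The next lemma substitutes for this. Its first step adapts a familiar argument for reversible Markov chains, which passes from total variation to separation distance (cf. Aldous and Diaconis 1987).

**Lemma 6.2** *Let $b(Q)\le b<\infty$. If $A,B\in\mathbf M$ and $L_QB\le A$, then*

$$\lambda_1(B)-\tau(B)\le b\|A\|+27b\,\tau(|A|).$$

**Proof of Lemma 6.2:** Write $L:=L_Q$ and

$$J:=(\mathrm{id}+6bL)^{-1}=\int_0^\infty e^{-t}e^{-6btL}\,dt.$$

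For $t\ge0$ the maps $e^{tF(Q,\cdot)}$ and $X\mapsto e^{-tG(Q)/2}Xe^{-tG(Q)/2}$ preserve order. By the Lie product formula so does $e^{-tL}$, and hence so does $J$. Moreover $J$ is self-adjoint with $JI=I$, so it preserves traces and has norm one. For $X\in\mathbf M$,

$$\|JX-\tau(X)I\|=(6b)^{-1}\|L^{-1}(X-JX)\|\le\|X\|/3.$$

By duality, $A_v:=J(vv')$ satisfies $\|A_v-I/p\|_1\le1/3$ for every unit vector $v$.

The inequality of Powers and Størmer (1970) states that $\|X^{1/2}-Y^{1/2}\|_{\rm E}^2\le\|X-Y\|_1$ for $X,Y\ge0$. It gives $\operatorname{trace}(A_v^{1/2}A_w^{1/2})\ge2/3$ for unit vectors $v,w$. By the Cauchy–Schwarz inequality,

$$w'J^2(vv')w=\operatorname{trace}(A_vA_w)=\|A_v^{1/2}A_w^{1/2}\|_{\rm E}^2\ge\frac4{9p}.$$

Hence $J^2X\ge(4/9)\tau(X)I$ whenever $X\ge0$.

Now suppose that $LX\le aI$. Then $X-JX=6bJLX\le6baI$, and so $X\le J^2X+12baI$. Applying the preceding bound to $\lambda_1(X)I-X$ yields

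$$\lambda_1(X)\le\lambda_1(X)-\tfrac49\big(\lambda_1(X)-\tau(X)\big)+12ba,$$

that is,

$$(6.1)\qquad \lambda_1(X)-\tau(X)\le27ba.$$

Let $v$ be a unit eigenvector of $B$ for $\lambda_1(B)$. Let $H:=L^{-1}(vv'-I/p)$, with positive and negative parts $H_+$ and $H_-$. Since $L(-H)\le I/p$, inequality (6.1) gives $H_-\le cI$, where $c:=27b/p$. If $\Pi$ is the projection onto the range of $H_+$, then

$$\operatorname{trace}(H_+)=\operatorname{trace}\big(H(\Pi-\tau(\Pi)I)\big)=v'L^{-1}\big(\Pi-\tau(\Pi)I\big)v\le b.$$

Because $H+cI\ge0$ and $LB$ has trace zero,

$$\begin{aligned}\lambda_1(B)-\tau(B)&=\operatorname{trace}\big((H+cI)LB\big)\\&\le\operatorname{trace}(H_+A)+\operatorname{trace}\big((cI-H_-)A\big)\le b\|A\|+c\|A\|_1.\qquad\square\end{aligned}$$

Lemmas 6.1 and 6.2 will be used to bound

$$\phi(M):=\|M\|/\tau(M)\quad\text{and}\quad\phi(N):=\|N\|/\tau(N).$$

Such bounds still allow the spectrum of $M$ to split into two large, distant groups. The next two lemmas rule this out. Call $X\in\mathbf M$ a *cut* of $Q$ if $0\le X\le I$, $0<\tau(X)<1$ and

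$$(6.2)\qquad\tau(XL_QX)\le\sigma t(1-t),\quad\text{where }\sigma:=\tau(X),\ \ t:=-\tau(EX)/\sigma.$$

By (2.3), this forces $0\le t\le1$.

**Lemma 6.3** *Suppose that for some $c>0$ every cut $X$ of $Q$ satisfies*

$$(6.3)\qquad\tau(X-X^2)\ge c\,\tau(X)(1-\tau(X)).$$

*Then $\Sigma(Q)$ exists. For every real $x$ the matrix $X_x:=(I+e^{-x}M)^{-1}$ is a cut, and $\sigma(x):=\tau(X_x)$ satisfies*

$$(6.4)\qquad\frac{d}{dx}\log\frac{\sigma(x)}{1-\sigma(x)}\ge c.$$

*Moreover, $\gamma(M)^c\le(2\phi(M)-1)(2\phi(N)-1)$.*

**Proof of Lemma 6.3:** Put $s(u):=u'Xu$ and $\bar s:=\int s\,dQ=\sigma(1-t)$. The right hand side of (6.2) equals $\bar s-\bar s^2/\sigma$.

Suppose that $\mathbf V$ violates (2.2), and let $X$ be the projection onto $\mathbf V^\perp$. Then $Q\{s>0\}\le\sigma$, so the Cauchy–Schwarz inequality gives

$$\tau(XL_QX)=\int(s-s^2)\,dQ\le\bar s-\bar s^2/\sigma.$$

Thus $X$ is a cut with $X=X^2$, contradicting (6.3). Hence $\Sigma(Q)$ exists.

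Next let $X=X_x=\chi(M)$, where $\chi(m):=1/(1+e^{-x}m)$. Put $\tilde s(u):=u'XNu/u'Nu$. By (2.1), $\int\tilde s\,dQ=\sigma$. Let $u_i$ be the coordinates of $u$ in an eigenbasis of $M$. Both $\chi(m)$ and $1/(m\chi(m))$ decrease in $m$. Chebyshev's association inequality with weights $u_i^2\chi(m_i)$ therefore gives $\tilde s\ge u'X^2u/s$. Since $u'X^2u\le s$,

$$u'X^2u-s^2=u'X^2u\,\Big(1-\frac{s^2}{u'X^2u}\Big)\le s-\frac{s^2}{\tilde s}.$$

Integrating and using $\int s^2/\tilde s\,dQ\ge\bar s^2/\sigma$ proves (6.2).

The derivative of $\sigma(x)$ is $\tau(X_x-X_x^2)$, which gives (6.4). Finally,

$$1-\sigma(\log m_1)\ge\frac1{2\phi(M)}\quad\text{and}\quad\sigma(\log m_p)\ge\frac1{2\phi(N)}.$$

The last assertion follows by integrating (6.4) from $\log m_p$ to $\log m_1$. $\square$

**Lemma 6.4** **[a]** *If $\rho(Q)\le\rho<1/2$, then every cut satisfies (6.3) with $c=1-2\rho$, and $\operatorname{var}(X)\le\rho^2$.*

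**[b]** *Under (1.1) with $\epsilon=\theta\epsilon_*(b)$, $0<\theta<1$, every cut satisfies (6.3) with $c=(1-\theta)/3$.*

**Proof of Lemma 6.4:** Let $Y:=I-X$, $\pi:=1-\sigma$ and $\omega:=\tau(XY)$. Then $\operatorname{var}(X)=\sigma\pi-\omega$ and $\sigma t=-\tau(EX)=\tau(EY)$.

For part [a], (2.3) and (6.2) give $\operatorname{gap}(Q)\operatorname{var}(X)\le\sigma t$. The two assertions follow from

$$\sigma t\le\|E\|\min\{\sigma,\pi\}\le2\|E\|\sigma\pi\quad\text{and}\quad\sigma t\le\|E\|\operatorname{var}(X)^{1/2}.$$

For part [b] put $a:=\tau(X\Delta Y)$. Then

$$\tau(X\Delta X)=-\sigma t-a,\qquad\tau(Y\Delta Y)=\sigma t-a,$$

$$\tau(XL_QX)-\tau(XL_PX)=a-\tau(EXY).$$

We use (6.2), the bound $\tau(XL_PX)\ge\operatorname{var}(X)/b$, and $|\tau(EXY)|\le\epsilon\omega$. They give

$$-a\ge\sigma(\mu\pi-t+t^2),\quad\text{where }\ \mu:=\frac1b-\Big(\frac1b+\epsilon\Big)\frac{\omega}{\sigma\pi}.$$

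If $\|B\|\le1$, then $\tau(X\Delta B)\le\epsilon\sigma$ and $\tau(Y\Delta B)\le\epsilon\pi$. Apply the first inequality to $B=-I$ and $B=X-Y$, and the second to $B=Y-X$ and $B=Y$. This yields, in turn,

$$(6.5)\qquad t\le\epsilon,\qquad2\mu\le\frac{\epsilon+3t-2t^2}{\pi},\qquad2\mu\le\frac{\epsilon}{1-\pi}+\frac{t-2t^2}{\pi},\qquad\mu\le\frac{\epsilon}{1-\pi}.$$

We claim that

$$(6.6)\qquad\mu\le\tfrac43(2\epsilon-\epsilon^2).$$

Recall that $\epsilon<1/2$. If $\pi\le1/2$, the last bound in (6.5) gives $\mu\le2\epsilon$, which implies (6.6).

For $\pi\ge1/2$, the second bound in (6.5) decreases in $\pi$ and the third increases. They agree at $\pi=(\epsilon+2t)/(2\epsilon+2t)\ge1/2$. Hence

$$\mu\le h(t):=\frac{(\epsilon+t)(\epsilon+3t-2t^2)}{\epsilon+2t}.$$

For $0\le t\le\epsilon$,

$$\frac{d}{dt}\log h(t)=\frac{3-4t}{\epsilon+3t-2t^2}-\frac{\epsilon}{(\epsilon+t)(\epsilon+2t)}\ge0,$$

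because $1/(\epsilon+3t)$ lies between the two fractions. Thus $\mu\le h(\epsilon)$, which is (6.6).

The right hand side of (6.6) equals $1/b$ at $\epsilon_*(b)$ and has derivative at least $4/3$ on $[0,1/2]$. By (3.1),

$$\frac{3}{2b}\,\frac{\omega}{\sigma\pi}\ \ge\ \frac1b-\mu\ \ge\ \frac43(1-\theta)\epsilon_*(b)\ \ge\ \frac{1-\theta}{2b}.\qquad\square$$

### 6.2 Proofs of the upper bounds in Section 3

**Proof of Theorem 3.2 [a]:** Existence follows from Lemmas 6.3 and 6.4 [a]. By Lemmas 6.1 and 6.2,

$$\|M\|-\tau(M)\le r\|M\|+27r\,\tau(M),$$

and the same holds for $N$. Therefore $2\phi(M)-1$ and $2\phi(N)-1$ are at most $(1+55r)/(1-r)\le1+112r$. Lemma 6.3 gives $\gamma(M)\le1+\xi$.

Since $\tau(M)=1$, we have $\|M-I\|\le\xi$ and $\|N-I\|\le\xi$. Moreover $W:=M+N-2I$ satisfies $0\le W\le\xi^2I$. The remainder $R:=M-I-L_Q^{-1}E$ has trace zero, and Lemma 6.1 shows that

$$L_QR\le E\circ(M-I),\qquad L_Q(W-R)=L_QN+E\le-E\circ(N-I).$$

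Two more applications of Lemma 6.2 give

$$\lambda_1(R)\le28r\xi\quad\text{and}\quad\lambda_1(-R)\le\lambda_1(W-R)\le\xi^2+28r\xi.\qquad\square$$

**Proof of Theorem 3.1 [a]:** Existence follows from Lemmas 6.3 and 6.4 [b]. Put $\delta:=\|\Delta\|$ and $g:=\|E\|\le\delta$. By (3.1), $2b\delta\le\theta$. Lemma 6.1 can be rewritten as

$$L_PM\le\Delta M,\qquad L_PN\le A:=\Delta N-2E\circ N.$$

Here $\|\Delta M\|\le\delta\|M\|$, $\tau(|\Delta M|)\le\delta\tau(M)$ and $\tau(|A|)\le3\delta\tau(N)$. Write $N=\|N\|(I+B)/2$ with $\|B\|\le1$. Then

$$\|A\|=\frac{\|N\|}{2}\,\|-E+\Delta B-2E\circ B\|\le2\delta\|N\|.$$

Lemma 6.2, applied to $P$, yields

$$\max\{\phi(M),\phi(N)\}\le\frac{1+81b\delta}{1-2b\delta}\le\frac{42}{1-\theta}.$$

Hence, by Lemma 6.3,

$$(6.7)\qquad\gamma(M)\le\big(84/(1-\theta)\big)^{6/(1-\theta)}.$$

Since $\|L_Q-L_P\|\le2\delta$, we also have

$$b(Q)\le\frac b{1-\theta}\quad\text{and}\quad\|L_Q^{-1}E-L_P^{-1}E\|\le\frac{2b^2\delta g}{1-\theta}.$$

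If $bg\le(1-\theta)/4$, then $r(Q)\le bg/(1-\theta)\le1/4$. Both assertions follow from Theorem 3.2 [a] and the last display.

Otherwise $b\delta\ge bg>(1-\theta)/4$. The left hand side of (1.2) is at most $\gamma(M)+1/2$, so both assertions follow from (6.7). $\square$

### 6.3 The examples for Section 3

Split $\mathbf R^p$ into orthogonal subspaces $\mathbf V_1,\dots,\mathbf V_k$ with dimensions $n_j$ and projections $\Pi_j$. Matrices $\sum_jx_j\Pi_j$ are called block scalars. The orthogonal projection onto them,

$$\mathcal EB:=\sum_jn_j^{-1}\operatorname{trace}(\Pi_jB)\,\Pi_j,$$

preserves traces and has norm one.

Let $\mathbf u_j$ be independent and uniformly distributed on the unit spheres of the $\mathbf V_j$, and let $U_{j,t}$ be the distribution of $t^{1/2}\mathbf u_j+(1-t)^{1/2}\mathbf u_{j+1}$. Any mixture $Q$ of these distributions is invariant under orthogonal maps of the separate blocks. Thus $G(Q)$ is a block scalar, and $L_Q$ commutes with $\mathcal E$. For $x_j>0$, the map $(\sum_jx_j\Pi_j)^{-1/2}$ transforms $U_{j,t}$ into $U_{j,\tilde t}$, where

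$$(6.8)\qquad\frac{\tilde t}{1-\tilde t}=\frac{x_{j+1}}{x_j}\,\frac{t}{1-t}.$$

**Proof of Theorem 3.1 [b, c]:** Take $k=2$, $U_t:=U_{1,t}$ and $\pi:=n_1/p\in\{1/2,3/4\}$, with $n_1,n_2\ge2$. Then

$$(6.9)\qquad F(U_t,x\Pi_1+y\Pi_2)=\big(tx+(1-t)y\big)\Big(\frac t\pi\Pi_1+\frac{1-t}{1-\pi}\Pi_2\Big).$$

The matrix $B_o:=B-\mathcal EB$ has diagonal blocks of trace zero. The fourth moments of the uniform distribution on a sphere give $\int(u'B_ou)^2\,dU_t=O(\|B_o\|_{\rm E}^2/p^2)$ and $K(U_t)=O(1)$. By the Cauchy–Schwarz inequality, uniformly in $t$,

$$(6.10)\qquad\|F(U_t,B-\mathcal EB)\|=O(p^{-1/2})\|B\|.$$

For $0<\lambda<1$ let

$$P_\lambda:=(1-\lambda)\big(\pi U_1+(1-\pi)U_0\big)+\lambda U_\pi.$$

Then $G(P_\lambda)=I$ and $F(P_\lambda,\mathcal EB)=(1-\lambda)\mathcal EB+\lambda\tau(B)I$. On $\mathbf M(0)$, the operator $L_{P_\lambda}$ therefore differs by $O(p^{-1/2})$ from $\mathrm{id}-(1-\lambda)\mathcal E$. The latter has inverse $\mathrm{id}+(1/\lambda-1)\mathcal E$, whose norm is at most $1/\lambda$. Consequently, if $\lambda>1/b$ and $p$ is large, then $b(P_\lambda)\le b$. Also $\Sigma(P_\lambda)=I$, by Theorem 3.2 [a].

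For part [b] take $\pi=3/4$ and choose $\epsilon_*(b)<t<\min\{\epsilon,1/2\}$. Put

$$\lambda:=\tfrac43(2t-t^2)\in\ ]1/b,1[,\qquad P:=P_\lambda,\qquad Q:=\tfrac34U_1+\tfrac14U_t.$$

From (6.9),

$$F(Q-P,x\Pi_1+y\Pi_2)=t\Big(\frac{2x-y}3\,\Pi_1-x\Pi_2\Big).$$

By (6.10), $\|F(Q-P,\cdot)\|\le t+O(p^{-1/2})<\epsilon$ for large $p$. But $Q(\mathbf V_1)=3/4$, so (2.2) fails.

For small $\eta>0$, the distribution $Q+\eta(U_t-U_1)$ satisfies (1.1). It also satisfies (2.2), since a proper subspace has mass $3/4-\eta$ if it contains $\mathbf V_1$, and mass zero otherwise. By (6.8), its scatter matrix is a block scalar with $x_1/x_2=t/(4\eta(1-t))$. This ratio is unbounded as $\eta\downarrow0$.

For part [c] take $\pi=1/2$, $S:=\Pi_1-\Pi_2$ and $1/b<\lambda<1$. For small $s,\eta>0$ let

$$P:=P_\lambda,\qquad Q:=P_{\lambda-s}+\eta(U_1-U_0)/2.$$

Then $G(Q-P)=\eta S$ and $L_PS=\lambda S$. By (6.9) and (6.10),

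$$\|F(Q-P,\cdot)\|\le s+\eta+O(p^{-1/2}).$$

Condition (2.2) holds, and (6.8) shows that $\Sigma(Q)=I+\eta S/(\lambda-s)$. Letting $p\to\infty$ in (1.2) gives

$$\kappa\ge\frac{s}{\lambda(\lambda-s)(s+\eta)}.$$

Now let $\eta\downarrow0$ and $\lambda\downarrow1/b$. $\square$

The remaining examples are chains of weakly linked blocks.

**Lemma 6.5** *Let $k\ge2$, and let $c_1,\dots,c_{k-1}>0$ satisfy*

$$(6.11)\qquad\sum_{j<k}c_j(x_j-x_{j+1})^2\ge\sum_jn_jx_j^2\quad\text{whenever }\sum_jn_jx_j=0.$$

*Let $\sum_jn_je_j=0$ and $s_j:=\sum_{i\le j}n_ie_i$. For small $\eta>0$ there are distributions $Q_\eta$ with*

$$G(Q_\eta)=I+\eta\sum_je_j\Pi_j\quad\text{and}\quad\liminf_{\eta\downarrow0}\ \operatorname{gap}(Q_\eta)/\eta\ge1,$$

*and with the following properties.*

**[a]** *If $\max_j|e_j|<1/2$ and $s_j<c_j$ for all $j<k$, then $\Sigma(Q_\eta)=\sum_jx_j\Pi_j$, where $x_{j+1}/x_j\to1-s_j/c_j$.*

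**[b]** *If $s_j\ge c_j$ for some $j<k$, then $\Sigma(Q_\eta)$ does not exist.*

**[c]** *If $k=2$ and equality holds in (6.11), then $\eta L_{Q_\eta}^{-1}\to\mathcal E$ on $\mathbf M(0)$.*

**Proof of Lemma 6.5:** Define

$$pQ_\eta:=\sum_jw_j\,\mathcal L(\mathbf u_j)+\frac12\sum_{j<k}U_{j,2\eta c_j},$$

with $w_j$ determined by $\operatorname{trace}(\Pi_jG(Q_\eta))=n_j(1+\eta e_j)$. Then $w_j\ge1/2-O(\eta)$, and $Q_\eta$ has total mass one.

As $\eta\downarrow0$, $Q_\eta$ converges weakly to $Q_0:=\sum_j(n_j/p)\mathcal L(\mathbf u_j)$. By (2.3), the kernel of $L_{Q_0}$ consists of the block scalars. Hence $L_{Q_\eta}^{-1}$ stays bounded on the kernel of $\mathcal E$. For $B=\sum_jx_j\Pi_j$,

$$\operatorname{trace}(BL_{Q_\eta}B)=\eta\sum_{j<k}c_j(1-2\eta c_j)(x_j-x_{j+1})^2.$$

This proves the assertion about the gap and part [c].

Let $\mathbf W_j:=\mathbf V_1+\dots+\mathbf V_j$. Every component of $Q_\eta$ except $U_{j,2\eta c_j}$ is carried by $\mathbf W_j$ or by $\mathbf W_j^\perp$. Thus

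$$pQ_\eta(\mathbf W_j)=\dim(\mathbf W_j)+\eta(s_j-c_j),$$

which proves part [b]. For the same reason, a positive block scalar solves (2.1) if (6.8) transforms $t=2\eta c_j$ into $\tilde t=2\eta(c_j-s_j)$ for each $j$. These equations determine the ratios $x_{j+1}/x_j$ and give the limits in part [a]. The solution is unique up to scale by Lemmas 6.3 and 6.4 [a], because $\rho(Q_\eta)<1/2$ for small $\eta$. $\square$

**Proof of Theorem 3.2 [b]:** Apply Lemma 6.5 with $n_1=n_2=p/2$, $c_1=p/4$ and $e_1=-e_2=r$. Equality holds in (6.11), and $s_1/c_1=2r$. Hence $r(Q_\eta)\to r$, and the linear term tends to $r(\Pi_1-\Pi_2)$. If $r<1/2$, then

$$\Sigma(Q_\eta)\to I+\frac r{1-r}(\Pi_1-\Pi_2).$$

If $r=1/2$, then $\Sigma(Q_\eta)$ does not exist. $\square$

**Proof of the last assertion of Remark 3.3:** Fix an even $p$ and take $P_\lambda$ with $\pi=1/2$ and $\lambda=\lambda_n\to0$. As in the proof of Lemma 6.5, $b(P_\lambda)=1/\lambda+O(1)$. Further $P_\lambda(\mathbf V_1)=(1-\lambda)/2$. If $n\lambda_n^2=O(1)$, the Central Limit Theorem shows that $\widehat P_n(\mathbf V_1)\ge1/2$ with probability bounded away from zero. $\square$

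### 6.4 Proofs for Section 4

Write $\alpha:=\alpha(\rho)$. By definition,

$$(6.12)\qquad\Big(\frac{1-t}{1+t}\Big)^\alpha\le1-\rho t\quad\text{for }0\le t<1.$$

We work in an eigenbasis of $M$, in the spirit of Ramachandran's (2021) reduction to matrix scaling. Deriving exponential tails from a spectral gap is a classical idea (Gromov and Milman 1983, Aida and Stroock 1994). The exact exponent comes from the following pair of test functions.

**Lemma 6.6** *Let $\psi(z):=\min\{z,z^{1/2}\}$ and $f(z):=\psi(z)^2-(z-1)^+/8$. Then for $z>w>0$,*

$$\rho\,\big(\psi(z)-\psi(w)\big)^2\le\big(1-(w/z)^\alpha\big)\big(f(z)-f(w)\big).$$

**Proof of Lemma 6.6:** Define $s$ and $t$ by

$$\frac{1+t}{1-t}=\frac{\psi(z)}{\psi(w)},\qquad\frac{1+s}{1-s}=\Big(\frac{\max\{z,1\}}{\max\{w,1\}}\Big)^{1/2}.$$

Then $0<t<1$ and $y:=s/t\in[0,1]$. The product of the two ratios is $z/w$. By (6.12) and $\rho t\le1/2$,

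$$1-(w/z)^\alpha\ge1-(1-\rho t)(1-\rho s)\ge\rho t(1+y/2).$$

On the other hand,

$$\frac{(z-1)^+-(w-1)^+}{\psi(z)^2-\psi(w)^2}=\frac{4s/(1+s)^2}{4t/(1+t)^2}\le\frac{4y}{(1+y)^2}\le\frac{8y}{2+y}.$$

Hence $f(z)-f(w)\ge(\psi(z)^2-\psi(w)^2)/(1+y/2)$. Multiply the two bounds and use $t(\psi(z)^2-\psi(w)^2)=(\psi(z)-\psi(w))^2$. $\square$

**Proof of Theorem 4.1 [a]:** Existence follows from Lemmas 6.3 and 6.4 [a]. Choose $m^+,m^->0$ such that

$$Z^+:=\tfrac14(M/m^+)^{1/\alpha}\quad\text{and}\quad Z^-:=\tfrac14(m^-N)^{1/\alpha}$$

satisfy $\tau(Z^\pm)=1$. Write $Z^\pm=\zeta_\pm(M)$.

We first bound the tails of the spectra of $Z^\pm$. Fix $z>0$ and a sign, and put

$$f_o(m):=\pm f(\zeta_\pm(m)/z),\qquad\psi_o(m):=\psi(\zeta_\pm(m)/z).$$

The function $f_o$ is increasing. Lemma 6.6 implies that for all $m,m_o>0$,

$$\big(f_o(m)-f_o(m_o)\big)(1-m_o/m)\ge\rho\big(\psi_o(m)-\psi_o(m_o)\big)^2;$$

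for $m<m_o$ this uses $m_o/m-1\ge1-m/m_o$. Take $m_o:=1/u'Nu$, so that $\sum_iu_i^2(1-m_o/m_i)=0$. By (2.1) and (2.3),

$$\begin{aligned}\tau(Ef_o(M))&=\int\sum_iu_i^2\big(f_o(m_i)-f_o(m_o)\big)(1-m_o/m_i)\,Q(du)\\&\ge\rho\int\sum_iu_i^2\big(\psi_o(m_i)-\psi_o(m_o)\big)^2\,Q(du)\\&\ge\rho\operatorname{gap}(Q)\operatorname{var}(\psi_o(M)).\end{aligned}$$

The left hand side is at most $\rho\operatorname{gap}(Q)\,\tau(f(Z^\pm/z))$. Cancelling the term $\tau(\psi(Z^\pm/z)^2)$ leaves

$$\tfrac18\,\tau\big((Z^\pm/z-I)_+\big)\le\tau\big(\psi(Z^\pm/z)\big)^2\le z^{-2}.$$

Consequently,

$$(6.13)\qquad\tau\big((Z^\pm-zI)_+\big)\le8/z\quad\text{for all }z>0.$$

Next we compare $m^+$ with $m^-$. Apply the inequality $x\le1/4+32\cdot1\{x>1/4\}+(x-32)^+$ to the eigenvalues of $Z^\pm$. Together with (6.13) it shows that at least $p/64$ eigenvalues of $M$ exceed $m^+$, and at least $p/64$ lie below $m^-$.

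Suppose that $d:=\log(m^+/m^-)>0$. In the notation of Lemma 6.3, both $1-\sigma(\log m^+)$ and $\sigma(\log m^-)$ are at least $1/128$. Thus (6.4) gives $(1-2\rho)d\le2\log127<10$. At $x=\log(m^+m^-)/2$, Lemma 6.4 [a] gives

$$\tanh(d/4)^2/128\le\operatorname{var}(X_x)\le\rho^2,$$

whence $d\le53\rho$ if $\rho\le1/24$. In all cases, therefore,

$$(6.14)\qquad\log(m^+/m^-)\le\frac{240\rho}{1-2\rho}.$$

Finally we treat the extreme eigenvalues. Let $K:=K(Q)$ and

$$F_{ij}:=p\int u_i^2u_j^2\,Q(du)\le K/p,\qquad g_i:=\sum_jF_{ij}.$$

By (2.4), $|g_i-1|\le\|E\|\le\rho$. Hence the probability weights $\nu_{ij}:=F_{ij}/g_i$ are at most $2K/p$. Inequality (6.13) with $z=4K^{1/2}$ gives

$$\sum_j\nu_{ij}\zeta_\pm(m_j)\le z+16K/z=8K^{1/2}.$$

The diagonal entries in Lemma 6.1 yield

$$m_1\le g_1\sum_j\nu_{1j}m_j,\qquad\frac1{m_p}\le\frac{g_p}{2g_p-1}\sum_j\frac{\nu_{pj}}{m_j}.$$

Since $\alpha\le1$, Jensen's inequality shows that

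$$\frac{m_1}{m^+}\le(1+\rho)(32K^{1/2})^\alpha,\qquad\frac{m^-}{m_p}\le\frac{1-\rho}{1-2\rho}\,(32K^{1/2})^\alpha.$$

Combined with (6.14) and (4.1), this gives

$$\log\gamma(M)\le\alpha\log K+\frac{249\rho}{1-2\rho}.$$

The assertion follows because $K\le(1+\rho)p$. $\square$

**Proof of Theorem 4.1 [b]:** For $p=2$ the lower bound is negative, so let $p\ge3$. Fix $0<t<1$ and $0<\rho_o<\rho$. Put

$$q:=\Big(\frac{1+t}{1-t}\Big)^2,\qquad\mathcal I:=\{i\in\{0,1,2,\dots\}:q^i<p/2\}.$$

Our blocks grow like the levels of a tree with branching number $q$, from both ends of $\{1,\dots,p\}$ towards the middle. For integers $1\le l<p/2$ define

$$R_l=R_{p-l}:=\sum_{i\in\mathcal I:\ \lfloor q^i\rfloor=l}tq^{-i},$$

and let $R_{p/2}:=0$ if $p$ is even. Place a block boundary between coordinates $l$ and $l+1$ whenever $R_l>0$, and attach to it the constant $c=1/R_l$. There is a middle block, lying between the boundaries with $l<p/2$ and those with $l>p/2$. Let $e_j$ be $\rho_o$ to its left, $-\rho_o$ to its right, and zero on it.

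To verify (6.11), it suffices to consider vectors $(x_l)_{l\le p}$ which are constant on blocks and vanish on the middle block. For subtracting the mean only reduces $\sum_lx_l^2$. By symmetry we need only treat the left side. For $i\in\mathcal I$ and $l=\lfloor q^i\rfloor$ put

$$y_i:=(x_l-x_{l+1})\,tq^{-i}/R_l,\qquad z_i:=q^{i/2}|y_i|.$$

Then $x_l=\sum_{i\in\mathcal I:\,q^i\ge l}y_i$ for $l<p/2$. Since $\sum_{j\in\mathbf Z}q^{-|j|/2}=1/t$,

$$\begin{aligned}\sum_{l<p/2}x_l^2&=\sum_{i,j\in\mathcal I}y_iy_j\lfloor q^{\min\{i,j\}}\rfloor\le\sum_{i,j\in\mathcal I}z_iz_jq^{-|i-j|/2}\\&\le\frac1t\sum_{i\in\mathcal I}z_i^2=\sum_{l<p/2:\ R_l>0}\frac{(x_l-x_{l+1})^2}{R_l}.\end{aligned}$$

This proves (6.11).

At the boundaries $l$ and $p-l$, the ratio $s_j/c_j$ of Lemma 6.5 equals $\rho_olR_l$. Moreover,

$$lR_l\le t\sum_{i\ge0}q^{-i}=(1+t)^2/4<1.$$

Hence Lemma 6.5 [a] applies, and $\rho(Q_\eta)<\rho$ for small $\eta$. The function $x\mapsto-\log(1-x)$ is superadditive and has derivative at most $2$ on $[0,1/2]$. Therefore

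$$\begin{aligned}\lim_{\eta\downarrow0}\log\gamma(\Sigma(Q_\eta))&=-2\sum_{l<p/2}\log(1-\rho_olR_l)\\&\ge-2\sum_{i\in\mathcal I}\log\big(1-\rho_ot\lfloor q^i\rfloor q^{-i}\big)\\&\ge-2\,\#\mathcal I\,\log(1-\rho_ot)-4\rho_o\\&\ge\frac{-\log(1-\rho_ot)}{\log((1+t)/(1-t))}\,\log(p/2)-4\rho_o.\end{aligned}$$

The last step uses $\#\mathcal I\ge\log(p/2)/\log q$. Now let $\rho_o\uparrow\rho$, take the supremum over $t$, and note that $\alpha\log2\le\rho$. $\square$

### 6.5 Proof of Corollary 5.1

We may assume that $\epsilon\le1/3$. Let $u_i:=v_i/|v_i|$. Then $(p/n)u_iu_i'=a_iv_iv_i'$ with $a_i=1+O(\epsilon)$, and $\|E\|\le3\epsilon$.

Under (5.1) let $\|B\|_*:=\|B\|_{\rm E}$ and $\|y\|_*:=(p/n)^{1/2}|y|$. Under (5.2) let $\|B\|_*:=\|B\|$ and $\|y\|_*:=\max_i|y_i|$. In both cases the map $y\mapsto\sum_iy_iv_iv_i'$ has norm at most $1+\epsilon$. In the Euclidean case this follows by duality from $(v_i'Bv_i)^2\le|v_i|^2v_i'B^2v_i$.

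For $B\in\mathbf M(0)$ put $y_i:=u_i'Bu_i$. The mean of these numbers is $\bar y=\tau(EB)$, and

$$\|y\|_*\le(1+3\epsilon)\|B\|_*,\qquad\|(\bar y,\dots,\bar y)\|_*\le3\epsilon\|B\|_*.$$

Thus $F(Q,B)=\sum_ia_iy_iv_iv_i'$ differs from $\sum_i(y_i-\bar y)v_iv_i'$ by $O(\epsilon)\|B\|_*$. The expansion condition gives

$$\|L_QB\|_*\ge(1-3\epsilon)\|B\|_*-\|F(Q,B)\|_*\ge(\lambda-O(\epsilon))\|B\|_*,$$

with universal implied constants. If $C$ is large, then $\rho(Q)\le6\epsilon/\lambda\le1/4$ under (5.1), and $r(Q)\le6\epsilon/\lambda\le1/4$ under (5.2). Apply Theorems 4.1 [a] and 3.2 [a], respectively. $\square$

## 7 Some final remarks

The radius $\epsilon_*(b)$, the threshold $1/2$ and the exponent $\alpha(\rho)$ are exact. The other numerical constants have not been optimized. In particular, our upper bounds deteriorate exponentially as the thresholds are approached, whereas the example in Theorem 3.2 [b] shows only a simple pole. We have not determined the true rate.

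The radius (1.3) is the best one valid in all dimensions simultaneously. For a prescribed $p$, or a prescribed distribution $P$, a larger radius may be admissible.
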